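\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Dmax}{D_{\max}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{A Short Proof That Secrecy Against Reconstruction Is Cheap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short secret key can keep an eavesdropper from reconstructing a source sequence well. For an i.i.d.\ source on a finite alphabet and an eavesdropper who sees only the transmitted message, Schieler and Cuff proved that any number of keys tending to infinity with the blocklength forces asymptotically maximal expected per-letter distortion, at any communication rate above the entropy. We give a short proof of this theorem. The transmitter shifts the source cyclically by the value of the key and then applies an ordinary source code. The analysis consists of one conditional probability and one variance. It holds at every blocklength and for each source symbol separately, and it gives an explicit constant number of keys that suffices for any distortion below the maximum.
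\end{abstract}

\section{Introduction}

In the cipher system of Shannon \cite{Shannon}, Alice describes a source sequence to Bob over a public channel, and the two rely on a shared key to keep it from an eavesdropper, Eve. Yamamoto \cite{Yamamoto} measured the secrecy of this system by the distortion of Eve's best reconstruction. For almost lossless communication of an i.i.d.\ source, Schieler and Cuff \cite{SC12} showed that the message can be made asymptotically useless for this purpose, provided only that the number of keys tends to infinity. Their proof partitions each typical type class at random into bins and hides the position within a bin by a one-time pad. To show that the bins are balanced, it uses a bound on the size of a type class and the Diaconis--Freedman comparison of sampling with and without replacement \cite{DF}.

The closest earlier argument is a second one by the same authors \cite[Prop.~1]{SC14}. There the bins are the full cyclic orbits of typical sequences, with short orbits set aside. That argument is simpler, but it spends $n$ keys at blocklength $n$, and for slower growth it refers back to \cite{SC12}. Also close is the work of Kang and Liu \cite{KL}, who apply a secret permutation before compressing and observe that this preserves the distribution of an i.i.d.\ source. They study information leakage, using randomly chosen permutations and a key rate above the compression rate. In another direction, Li and El Gamal \cite{LE} use expander graphs to make the maximal correlation between a uniform message and its ciphertext small, with a key whose length does not depend on that of the message.

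In this paper, we prove the full theorem of \cite{SC12} without bins, type classes, or random coding. We take cyclic shifts from \cite{SC14}, and the order ``permute, then compress'' is that of \cite{KL}. What we add is the observation that any $k$ consecutive shifts will do, even though they need not form a group or induce a partition. The shifted sequence is independent of the key, so from Eve's point of view each source symbol is a uniform pick from a window of $k$ symbols. The randomness of the source balances this window. The only coding result we use is the lossless source coding theorem, which involves no secrecy.

\section{Problem Statement}

We work in the model of \cite{SC12}. The source $X^n=(X_1,\ldots,X_n)$ is i.i.d.\ with distribution $P$ on a finite alphabet $\Xcal$. After discarding letters that never occur, we have $P(x)>0$ for all $x$. The key $K$ is independent of $X^n$ and uniform on $\Kcal=\{0,\ldots,k-1\}$. Alice sends $M=f(X^n,K)$, and Bob outputs $\hat X^n=g(M,K)$. Eve observes $M$ and knows $P$, $f$, and $g$.

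\begin{defn}
An $(n,k,R)$ code is a pair of maps
\begin{equation*}
 f:\Xcal^n\times\Kcal\to\Mcal,\qquad g:\Mcal\times\Kcal\to\Xcal^n
\end{equation*}
with $|\Kcal|=k$ and $|\Mcal|\le 2^{nR}$. A \emph{source code} is a pair of maps $\phi:\Xcal^n\to\Mcal$ and $\psi:\Mcal\to\Xcal^n$ that use no key. Its error probability is $\Pbb[\psi(\phi(X^n))\neq X^n]$.
\end{defn}

Eve's guesses lie in a nonempty set $\Zcal$ and are scored by a function $d:\Xcal\times\Zcal\to[0,\infty)$. We write infima in place of minima so that $\Zcal$ need not be finite, nor $d$ bounded. Without the message, the best she can do is
\begin{equation*}
 \Dmax=\inf_{z\in\Zcal}\sum_{x}P(x)\,d(x,z).
\end{equation*}

\begin{defn}
Given key sizes $k(n)$, the pair $(R,D)$ is achievable if some sequence of $(n,k(n),R)$ codes satisfies $\Pbb[\hat X^n\neq X^n]\to0$ and
\begin{equation}
 \label{pay}
 \liminf_{n\to\infty}\ \inf_{z_1,\ldots,z_n}\frac1n\sum_{i=1}^n\Ebb\big[d(X_i,z_i(M))\big]\ge D,
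\end{equation}
where each $z_i$ ranges over all functions from $\Mcal$ to $\Zcal$.
\end{defn}

\section{Main Result}

The following is the main theorem of \cite{SC12}. It is stated there for increasing, unbounded $k(n)$, and the boundary case $R=H(X)$ is set aside there as well.

\begin{thm}[Schieler and Cuff]
\label{mainthm}
Suppose that $k(n)\to\infty$ and $R\neq H(X)$. The pair $(R,D)$ is achievable if and only if
\begin{equation*}
 R>H(X)\quad\text{and}\quad D\le\Dmax.
\end{equation*}
\end{thm}

We obtain it from a bound that holds for every blocklength and key size. Let
\begin{equation*}
 c=\sum_{x\in\Xcal}\frac{1}{\sqrt{P(x)}}.
\end{equation*}

\begin{thm}
\label{shiftthm}
Let $n,k\ge1$. For every source code of blocklength $n$, there is a code with $k$ keys, the same message set, and the same error probability, such that
\begin{equation}
 \label{bound}
 \Ebb\big[d(X_i,z(M))\big]\ge\bigg(1-c\,\sqrt{\frac1k+\frac1n}\,\bigg)\Dmax
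\end{equation}
for every position $i$ and every function $z:\Mcal\to\Zcal$.
\end{thm}

Corollary~1 of \cite{SC12} shows by contradiction that some constant number of keys achieves any given $D<\Dmax$. The bound (\ref{bound}) supplies such a number.

\begin{cor}
\label{finitecor}
Let $R>H(X)$ and $0\le D<\Dmax$. Then $(R,D)$ is achievable with $k(n)=k$ for any integer
\begin{equation*}
 k\ge\left(\frac{c\,\Dmax}{\Dmax-D}\right)^2.
\end{equation*}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{finitecor}]
Apply Theorem~\ref{shiftthm} to source codes of rate $R$ with vanishing error probability. As $n\to\infty$, the right side of (\ref{bound}) tends to $(1-c/\sqrt k)\Dmax\ge D$.
\end{proof}

Figure~\ref{shiftfig} shows the idea behind Theorem~\ref{shiftthm}. Suppose Eve is handed the entire shifted sequence. She is left with $k$ equally likely values of the key, and hence $k$ candidates for the source. The $i$th symbols of these candidates are $k$ consecutive symbols of an i.i.d.\ sequence. When $k$ and $n$ are large, their empirical distribution is likely to be close to $P$, which she knew already.

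\begin{figure}
\begin{equation*}
\begin{array}{c|cccc}
 & K=0 & K=1 & K=2 & K=3\\ \hline
 X_1 & 0&1&0&2\\
 X_2 & 1&0&2&0\\
 X_3 & 0&2&0&1\\
 X_4 & 2&0&1&0\\
 X_5 & 0&1&0&1\\
 X_6 & 1&0&1&0
\end{array}
\end{equation*}
\caption{An example with $n=6$, $k=4$, and shifted sequence $Y^6=(0,1,0,2,0,1)$. The columns are the four equally likely candidates for $X^6$. Row $i$ is the cyclic window $(Y_i,\ldots,Y_{i+3})$.}
\label{shiftfig}
\end{figure}

\section{Proof of Theorems~\ref{mainthm} and~\ref{shiftthm}}

\begin{proof}[Proof of Theorem~\ref{shiftthm}]
Let $(\phi,\psi)$ be the source code, and read all subscripts modulo $n$. Alice forms the shifted sequence $Y^n$ given by $Y_i=X_{i-K}$ and sends $M=\phi(Y^n)$. Bob computes $\psi(M)$ and undoes the shift.

Conditioned on any value of $K$, the sequence $Y^n$ is i.i.d.\ with distribution $P$. Therefore $Y^n$ is distributed as $X^n$ and is \emph{independent of $K$}. Bob errs exactly when $\psi(\phi(Y^n))\neq Y^n$, so the error probability is unchanged.

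Now fix $i$ and $z$. Since $X_i=Y_{i+K}$, and $K$ is still uniform given $Y^n$,
\begin{equation*}
 Q(x):=\Pbb[X_i=x\mid Y^n]=\frac1k\sum_{j=0}^{k-1}1\{Y_{i+j}=x\}.
\end{equation*}
Let $\rho=\min_x Q(x)/P(x)\ge 0$. Because $M$ is a function of $Y^n$ and $d$ is nonnegative,
\begin{align}
 \Ebb\big[d(X_i,z(M))\mid Y^n\big]&=\sum_x Q(x)\,d(x,z(M))\notag\\
 &\ge\rho\sum_x P(x)\,d(x,z(M))\notag\\
 &\ge\rho\,\Dmax.\label{cond}
\end{align}

It remains to bound $\Ebb[\rho]$. Each of the $k$ indicators in $Q(x)$ has mean $P(x)$ and variance at most $P(x)$. Two of them are identical if their indices agree modulo $n$, and are independent otherwise. Each index agrees with at most $1+k/n$ indices, itself included, so
\begin{equation*}
 \operatorname{Var}Q(x)\le\frac{k(1+k/n)}{k^2}\,P(x)=\Big(\frac1k+\frac1n\Big)P(x).
\end{equation*}
By the definition of $\rho$ and the inequality $\Ebb|Q(x)-P(x)|\le\sqrt{\operatorname{Var}Q(x)}$,
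\begin{equation*}
 1-\Ebb[\rho]\le\sum_x\frac{\Ebb|Q(x)-P(x)|}{P(x)}\le c\,\sqrt{\frac1k+\frac1n}.
\end{equation*}
Taking expectations in (\ref{cond}) gives (\ref{bound}).
\end{proof}

The comparison with a multiple of $P$ in (\ref{cond}) is the one applied to typical sequences in \cite[Prop.~1]{SC14}. The term $1/n$ is there to cover $k>n$, when the window wraps around.

\begin{proof}[Proof of Theorem~\ref{mainthm}]
The lossless source coding theorem \cite[Thm.~1.1]{CK} states that source codes with $|\Mcal|\le2^{nR}$ and vanishing error probability exist if $R>H(X)$, and do not exist if $R<H(X)$.

For achievability, let $R>H(X)$ and apply Theorem~\ref{shiftthm} to such codes with $k=k(n)$. The right side of (\ref{bound}) depends on neither $i$ nor $z$, and it tends to $\Dmax$. Hence (\ref{pay}) holds for every $D\le\Dmax$.

The converse is as in \cite{SC12}. Suppose $(R,D)$ is achievable. Fixing the best value of the key at each blocklength gives source codes with vanishing error probability, which rules out $R<H(X)$. Eve may guess the same fixed letter at every position, so $D\le\Dmax$.
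\end{proof}

\section{Conclusion}

For an i.i.d.\ source on a finite alphabet, a secret cyclic shift placed in front of any source code costs nothing in rate or reliability. With $k$ keys, it brings Eve's expected distortion on every symbol to at least a fraction $1-c\sqrt{1/k+1/n}$ of the maximum. This recovers the theorem of \cite{SC12} with an explicit, deterministic cipher that depends on neither the source distribution nor the distortion measure. As in \cite{SC12}, the guarantee assumes that Eve sees only the message; the effect of side information is studied in \cite{SC14}. We do not claim that the number of keys in Corollary~\ref{finitecor} is the smallest possible.

\end{document}
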